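# The Power of Blind Interventions in Multi-Stage Contract Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A contract that pays or terminates halfway uses two resources: information about intermediate states, and the ability to intervene before the task ends. We separate the two. We study finite-horizon delegation with risk-neutral parties, limited liability and a zero-cost action in every state. The principal knows the process and can commit to public lotteries. Let $n$ be one plus the total number of actions, not counting one action in each state.

We introduce the *floating contract*, a linear contract whose share is set by lotteries that are independent of the process and are revealed gradually. Without observing any intermediate state, some floating contract earns at least a $1/(8n)$ fraction of the maximal welfare. The order $n$ is optimal among contracts that neither observe states nor receive reports. In contrast, standard contracts can earn only a $2^{-\Omega(\sqrt H)}$ fraction in $H$-stage processes with at most four states per stage and two actions per state. Thus intervening can be worth a superpolynomial factor, while the additional worst-case value of observing the states is $\Theta(n)$. We also extend the guarantee to partially observed states, at the cost of a factor $O(1+\log H)$.

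## 1 Introduction

In the principal-agent problem, a principal rewards observable outcomes in order to motivate hidden actions. Under limited liability she generally cannot collect the whole welfare. If the agent makes one choice among $n$ actions, a linear contract collects a $1/n$ fraction, and this is tight [8].

Long tasks involve many choices, each made after the agent sees how the work is going. Zhang and Fang [19] model this by a two-stage process with intermediate states. They show that *pay-halfway* and *terminate-halfway* contracts, which react to these states, can earn far more than *standard* contracts, which depend only on the outcome. They interpret the difference as the power of intermediate information.

Their comparison changes two things at once. A standard contract ignores the states, and it also fixes the agent's terms before the work starts. A principal who sees nothing can still commit to revising those terms by coin flips as the work proceeds. To measure the value of information itself, we must know how much such a *blind* principal can earn.

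The one-shot theory says little here. The agent has exponentially many strategies, and the principal does not even know which decision the agent currently faces. We show that the one-shot guarantee nevertheless survives, up to a constant, with individual actions counted in place of strategies.

### 1.1 Main Results

We work in the model of Section 2. Let $A_v$ be the set of actions at state $v$, and put $n=1+\sum_v(|A_v|-1)$. With $H$ stages, at most $S$ states per stage and at most $N$ actions per state, $n\le SHN$.

- **Blind interventions give a linear guarantee (Theorem 1).** In every process, some floating contract earns at least $1/(8n)$ of the maximal welfare. It uses no observations of states and no reports.
- **The worst-case value of information is $\Theta(SHN)$ (Theorem 3, Corollary 1).** For $S\ge4$ and $H,N\ge2$, pay-halfway and terminate-halfway contracts can beat every blind contract by a factor $\Omega(SHN)$. No contract beats the best blind contract by more than $8SHN$.
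- **Interventions are necessary (Theorem 4).** With $S=4$ and $N=2$, standard contracts can lose a factor $2^{\Omega(\sqrt H)}$. So can blind contracts that reveal lotteries on at most $c\sqrt H$ fixed dates, for a constant $c>0$.
- **Partial information (Theorem 2).** If the principal can narrow each state down to at most $s$ candidates, she can earn an $\Omega(1/(sHN(1+\ln H)))$ fraction of the welfare, whatever the total number of states.

Theorem 1 is the main result. It asserts that a good contract exists; we do not address the complexity of finding an optimal one.

### 1.2 Related Works

**Contract Design Without States.** Dütting, Roughgarden and Talgam-Cohen [8] prove the factor $n$ for one decision by summing over breakpoints. Balmaceda et al. [1] bound the welfare lost to moral hazard. Guruganesh, Schneider and Wang [12] treat private types, and Castiglioni, Marchesi and Gatti [4] use menus of randomized contracts to screen them. Our lotteries involve no menu. Ezra, Feldman and Schlesinger [10] obtain polynomial bounds for linear contracts when the agent solves a Pandora's Box problem with independent boxes. By Theorem 4, no such bound holds for general processes.

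**Contract Design With Observed States.** The closest work is [19]. For two stages, with $N_1$ initial actions and $N_2$ final actions, it bounds the welfare by $O(SN_1N_2)$ times the best standard profit. For floating contracts, Theorem 1 gives $8(N_1+S(N_2-1))$ in that setting, and it covers every horizon. Work on contracts in Markov decision processes [3, 14, 18] and on reviews and milestones [5, 15] focuses on principals who can condition on progress.

**Lotteries and Disclosure.** Lotteries over continuation contracts are a standard tool [17], as are vectors of promised utilities indexed by hidden states [11]. We use both. Gradual disclosure as a way to motivate effort appears in [9, 16], and the interaction of disclosure with payments in [7, 13]. To our knowledge, state-independent lotteries were not previously known to give a polynomial welfare guarantee.

## 2 Setup

### 2.1 Model

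An *$H$-stage delegation process* has disjoint finite sets of states $V_1,\dots,V_H$ and a finite set of outcomes $V_{H+1}$. The set $V_1$ consists of one initial state. Outcome $\omega$ gives the principal a reward $r_\omega\ge0$.

At a state $v\in V_h$, which the agent observes, the agent takes a hidden action $a$ from a finite set $A_v$. The action costs $c_a\ge0$, and the next state is drawn from a distribution $F_a$ on $V_{h+1}$. Every state has a zero-cost action. Both parties are risk neutral and know the process. The case $H=2$ is the model of [19].

Put $n_h=\sum_{v\in V_h}(|A_v|-1)$, so that $n=1+\sum_{h=1}^H n_h$. The maximal welfare from each state is given by
$$W_\omega=r_\omega,\qquad W_v=\max_{a\in A_v}\{F_a\cdot W-c_a\}.$$
Its value at the initial state is denoted $\mathit{WEL}$. The *loss* of action $a\in A_v$ is
$$\Delta_a=W_v-(F_a\cdot W-c_a)\ge0.$$
Every state has an action of loss zero.

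### 2.2 Contracts and Agent's Behavior

#### 2.2.1 Contracts

The principal commits to a contract, and all payments are nonnegative.

**Standard contract.** It pays $t_\omega$ for outcome $\omega$. It is *linear* if $t=\alpha r$ for some $\alpha\in[0,1]$.

**Pay-halfway and terminate-halfway contracts [19].** The first adds to a standard contract a payment for reaching each intermediate state. The second adds a set of states at which the process stops, with no reward and no payment.

**Blind contract.** It specifies a finitely supported random sequence $z=(z_1,\dots,z_H)$ of *announcements*, independent of the process and of the agent's behavior. Announcement $z_h$ is made just before the agent acts at stage $h$. The final payment is $t_\omega(z)$.

**Floating contract.** This is a blind contract with $t(z)=\alpha(z)r$ and $\alpha(z)\in[0,1]$.

We write $\textit{OPT-Standard}$, $\textit{OPT-Pay}$, $\textit{OPT-Terminate}$, $\textit{OPT-Blind}$ and $\textit{OPT-Float}$ for the suprema of the corresponding expected profits. No contract earns more than $\mathit{WEL}$, because the agent can secure nonnegative utility.

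Blind contracts already account for halfway payments and terminations that depend only on announcements. Such a payment can be postponed to the end. Such a termination can be replaced by continuing without further pay, which preserves earlier incentives and cannot reduce the profit.

#### 2.2.2 Agent's Behavior

The agent maximizes expected utility and, as in [19], breaks ties in favor of the principal. Under a blind contract, let $U_v$ and $P_v$ be the agent's continuation utility and the principal's continuation profit at $v$. We call $D_v=W_v-U_v$ the *deficit*. At the outcomes, $D=P=r-t(z)$.

Given $z_1,\dots,z_h$, let $(D',P')$ be the conditional expectations of these vectors at stage $h+1$. Backward induction gives
$$D_v=\Phi_v(D'):=\min_{a\in A_v}\{\Delta_a+F_a\cdot D'\},\qquad P_v=F_{a(v)}\cdot P',\tag{1}$$
where $a(v)$ attains the minimum. Every choice of minimizers describes a best response. Each choice therefore gives a lower bound on the profit, and some choice gives the profit exactly.

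#### 2.2.3 Example of a Floating Contract

**Example 1.** Success is worth $12$ and failure is worth $0$. In stage 1 the agent either prepares, at cost $2$, or lets the task fail. A prepared agent succeeds in stage 2 with probability $1/2$ for free, or with certainty at cost $4$. Thus $\mathit{WEL}=6$.

A standard contract earns at most $4$. Inducing preparation alone costs at least $2$ out of an expected reward of $6$. Inducing both efforts costs at least $8$ out of $12$.

Now flip a fair coin after stage 1 and set the share to $0$ or $2/3$. A prepared agent obtains $0$ or $4$, so preparation is worthwhile. The principal obtains $6$ or $4$, for an expected profit of $5$.

## 3 Upper Bound Results

**Theorem 1.** *In every delegation process,*
$$\mathit{WEL}\le(8n-6)\cdot\textit{OPT-Float}.$$

*Proof Sketch.* Describe a continuation contract by its vectors $(D,P)$, and call it $\kappa$-efficient if $P\ge\kappa D$ in every state. Working backwards, we maintain a sequence of continuation contracts that starts at the zero share and ends at a $\kappa$-efficient contract. Each drop in deficit along the sequence is charged to a multiple of the next contract's profit. These charges survive the recursion (1).

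The recursion can destroy the efficiency of the last contract. A lottery over at most $n_h+1$ breakpoints restores half of it, for an extra charge of $2n_h/\kappa$. Losing half in every stage would be fatal, so a second lottery restores the rest. Its charge is large only if $\kappa$ lies just below one of $n_h$ critical values. Averaging over $\kappa$ bounds the total charge by $O(n)$. The full proof is in Appendix B. ∎

The method also handles partial information. A *monitoring technology* is a partition $\Pi_h$ of each $V_h$, for $h\le H$. The principal sees the cell containing the current state before announcing $z_h$. In a *monitored floating contract*, the lotteries and the final share may depend on the cells seen so far. Put
$$n_h^*=\max_{O\in\Pi_h}\sum_{v\in O}(|A_v|-1),\qquad n^*=1+\sum_{h=1}^H n_h^*.$$

**Theorem 2.** *For every process and monitoring technology, some monitored floating contract earns at least* $\mathit{WEL}/\big(4n^*(1+\ln H)\big)$.

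The proof is in Appendix B.5.

## 4 Relationship Between Blind and Halfway Contracts

We next show that the order in Theorem 1 is optimal, even for blind contracts with nonlinear payments.

**Theorem 3.** *Let $S\ge4$, $H,N\ge2$ and $\varepsilon>0$. There is an $H$-stage process with at most $S$ states per stage, at most $N$ actions per state, two outcomes, and $n=(S-3)(H-1)(N-1)+2$, in which*
$$\textit{OPT-Pay}=\textit{OPT-Terminate}=\mathit{WEL}\ge(1-\varepsilon)(n-1)\cdot\textit{OPT-Blind}$$
*and $\mathit{WEL}>0$.*

*Proof Sketch.* The agent makes one decision at a random state and time. Different decisions yield profit at very different scales of the principal's share, and later decisions need larger scales. Her expected share is a martingale, so it cannot climb through these scales with substantial probability. As in [19], we add one costly initial action that a halfway contract can identify and reimburse. See Appendix C.1. ∎

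**Corollary 1.** *Let $S\ge4$ and $H,N\ge2$. Over processes of these dimensions with positive welfare, the worst-case ratio of the best profit with observed states to $\textit{OPT-Blind}$ is $\Theta(SHN)$.*

*Proof.* Profit never exceeds $\mathit{WEL}$, so Theorem 1 gives the upper bound. Theorem 3 gives the lower bound. ∎

## 5 Relationship Between Floating and Standard Contracts

A blind contract *uses $k$ dates* if $z_h$ is constant for all $h$ outside some fixed set of $k$ stages. Standard contracts use zero dates.

**Theorem 4.** *For every integer $m\ge1$ there is a process with $H\le23m^2$ stages, at most four states per stage, at most two actions per state, two outcomes and positive welfare, such that for $0\le k\le m$ every blind contract using $k$ dates earns at most*
$$18\,(35/36)^{m-k}\cdot\mathit{WEL}.$$
*In this family, $\textit{OPT-Float}\ge2^{\Omega(\sqrt H)}\cdot\textit{OPT-Standard}$.*

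*Proof Sketch.* A block of $O(m)$ stages transforms a deficit $x$ into approximately $\sqrt x$, over a doubly exponential range. Unless an announcement is made inside the block, this reduces the ratio of profit to deficit by a constant factor, up to a negligible error. We chain $m$ blocks. See Appendix C.2. ∎

**Remark 1.** These instances use doubly exponentially small probabilities. Extreme scales are unavoidable, since linear contracts lose only a factor logarithmic in the spread of expected rewards [8]. Theorem 1 has no dependence on the scales.

## 6 Conclusion

In long processes, a comparison with standard contracts can greatly overstate the value of intermediate information. Standard contracts can lose a superpolynomial factor, but coin flips revealed over time reduce the loss to $O(n)$. The remaining worst-case factor of $\Theta(n)$ is what observing the states can recover.

Three questions remain open. The first is the best constant in Theorem 1, which lies between $1$ and $8$. The second is whether the logarithm in Theorem 2 is necessary. The third is how much unverifiable progress reports can help, since our lower bounds do not allow the agent to send messages.

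## A Notation Table

| Symbol | Meaning |
|---|---|
| $W_v$, $\Delta_a$ | Maximal welfare from state $v$; loss of action $a$ |
| $D$, $P$ | Vectors of deficits and profits |
| $\Phi$ | The map on deficits in (1) |
| $\mathcal C_h$ | Set of offers at stage $h$ |
| $\ell(X)$ | Infimum of the lengths of ladders ending at $X$ |
| $\kappa$, $\kappa_j$ | Target efficiency; critical efficiency of action $j$ |

All inequalities between vectors are coordinatewise.

## B Upper Bound Results

### B.1 Offers and Ladders

Let $X=(D',P')$ be a pair of vectors indexed by $V_{h+1}$. A *lift* of $X$ is a pair $(D,P)$ obtained from (1), together with its choice of minimizers. Define
$$\mathcal C_{H+1}=\{(\beta r,\beta r):0\le\beta\le1\},\qquad \mathcal C_h=\operatorname{conv}\{\text{lifts of elements of }\mathcal C_{h+1}\}.$$
We call the elements of these sets *offers* and write $X=(D(X),P(X))$.

Each offer is realized by a floating continuation contract and a best response. The announcement $z_h$ selects a term of the convex combination, and the final share is $1-\beta$. In particular,
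$$P(X)\le\textit{OPT-Float}\qquad\text{for all }X\in\mathcal C_1.\tag{2}$$

Offers are nonnegative. Each $\mathcal C_h$ is convex and contains $(0,0)$, so it is closed under multiplication by scalars in $[0,1]$. It is also compact, by backward induction: there are finitely many choices of minimizers, and each is valid on a closed set, on which the lift is affine.

An offer is *$\kappa$-efficient* if $P\ge\kappa D$. A *ladder* in $\mathcal C_h$ is a sequence of offers $X_0,\dots,X_L$, with numbers $\eta_i\ge0$, such that
$$D(X_0)=(W_v)_{v\in V_h},\qquad D(X_{i-1})\le D(X_i)+\eta_iP(X_i)\quad(1\le i\le L).$$
Its *length* is $\sum_i\eta_i$. Let $\ell(X)\in[0,\infty]$ be the infimum of the lengths of ladders ending at $X$.

**Lemma 1.** *Let $\kappa>0$.*

*(a) If $Y$ is a lift of an offer $X$, then $\ell(Y)\le\ell(X)$.*

*(b) If $X,Y\in\mathcal C_h$, $X$ is $\kappa$-efficient, and $D(Y)\ge\mu D(X)$ with $0<\mu\le1$, then $\ell(Y)\le\ell(X)+\kappa^{-1}\ln(1/\mu)$.*

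*(c) If $X\in\mathcal C_1$ is $\kappa$-efficient and $\ell(X)<\infty$, then $\mathit{WEL}\le(\kappa^{-1}+\ell(X))\cdot\textit{OPT-Float}$.*

*Proof.* (a) Take a ladder ending at $X$ and choose a lift $Y_i$ of each $X_i$, with $Y_L=Y$. Since zero-cost actions exist, $D_v(Y_0)=\min_a(W_v+c_a)=W_v$. If $Y_i$ uses action $a$ at $v$, then
$$D_v(Y_{i-1})\le\Delta_a+F_a\cdot D(X_{i-1})\le D_v(Y_i)+\eta_iP_v(Y_i).$$
So the lifts form a ladder of the same length.

(b) Append to a ladder ending at $X$ the offers $\mu^{i/L}X$ for $i=1,\dots,L$. By efficiency, each step is valid with $\eta=(\mu^{-1/L}-1)/\kappa$. Then append $Y$ with $\eta=0$. As $L\to\infty$, the added length tends to $\kappa^{-1}\ln(1/\mu)$.

(c) Summing along a ladder gives $\mathit{WEL}\le D(X)+\sum_i\eta_iP(X_i)$. Now use $D(X)\le P(X)/\kappa$ and (2). ∎

### B.2 A Lottery over Breakpoints

**Lemma 2.** *Let $X\in\mathcal C_{h+1}$ be $\kappa$-efficient with $\kappa>0$, and put $K=n_h+1$. There are vectors $d_1,\dots,d_K\ge0$ with sum $\Phi(D(X))$ such that, for every $\rho\in(0,1)$, some $\kappa(1-\rho)$-efficient offer $Z^\rho\in\mathcal C_h$ satisfies*
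$$D(Z^\rho)=\sum_{k=1}^K\rho^{k-1}d_k,\qquad \ell(Z^\rho)\le\ell(X)+\frac{n_h}{\kappa\rho}.$$

*Proof.* Put $\varphi(x)=\Phi(xD(X))$ for $x\in[0,1]$. Each $\varphi_v$ is a minimum of $|A_v|$ nondecreasing affine functions, and $\varphi_v(0)=0$. Together these functions have at most $n_h$ breakpoints. Hence there are points $0=x_0<x_1<\dots<x_K=1$ such that each state $v$ has an action $a_k(v)$ that is a minimizer throughout $[x_{k-1},x_k]$.

Let $d_k=\varphi(x_k)-\varphi(x_{k-1})$, and let $Y_k$ be the lift of $x_kX$ that uses the actions $a_k(v)$. Then
$$D(Y_k)=d_1+\dots+d_k,\qquad P(Y_k)\ge\kappa d_k.\tag{3}$$
The inequality holds because $P_v(Y_k)=x_kF_{a_k(v)}\cdot P(X)\ge\kappa(x_k-x_{k-1})F_{a_k(v)}\cdot D(X)$.

Define $Z_K=Y_K$ and $Z_k=(1-\rho)Y_k+\rho Z_{k+1}$. Put $e_k=\sum_{i\ge k}\rho^{i-k}d_i$, so that $e_k=d_k+\rho e_{k+1}$. Downward induction using (3) gives
$$D(Z_k)=d_1+\dots+d_{k-1}+e_k,\qquad P(Z_k)\ge\kappa(1-\rho)e_k.$$
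Consequently,
$$D(Z_{k+1})-D(Z_k)=(1-\rho)e_{k+1}\le\frac{1-\rho}{\rho}\,e_k\le\frac{P(Z_k)}{\kappa\rho}.$$
Thus $Z_K,\dots,Z_1$ are $n_h$ ladder steps of length $1/(\kappa\rho)$ each. Since $Z_K$ is a lift of $X$, Lemma 1(a) gives $\ell(Z_K)\le\ell(X)$. Take $Z^\rho=Z_1$. ∎

### B.3 Restoring Efficiency

Fix a stage $h$. Order each $A_v$, for $v\in V_h$, by nondecreasing loss, breaking ties in a fixed way. The first action has loss zero. Let $J_h$ consist of all the other actions at this stage, so $|J_h|=n_h$. For $j\in J_h\cap A_v$ with predecessor $j^-$, let $w_j$ be the vector with entry $\Delta_j-\Delta_{j^-}\ge0$ at $v$ and zero elsewhere.

Suppose $Y$ is a lift of $X\in\mathcal C_{h+1}$ with actions $a(v)$. Define
$$B(Y)=\bigcup_{v\in V_h}\{j\in J_h\cap A_v:j\preceq a(v)\},\qquad E_v(Y)=F_{a(v)}\cdot D(X).$$
The losses telescope, so
$$D(Y)=E(Y)+\sum_{j\in B(Y)}w_j.\tag{4}$$
If $X$ is $\kappa$-efficient, then $P(Y)\ge\kappa E(Y)$. We view $B(Y)$ as a set of debts: it indexes the parts of the deficit that are not backed by profit. We say that $Y$ *repays* $j$ if $j\notin B(Y)$ and $E(Y)\ge w_j$.

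**Lemma 3.** *Let $Y$ be a lift of $X\in\mathcal C_{h+1}$ and let $j\in B(Y)$. For some $x\in[0,1]$, there is a lift $Y'$ of $xX$ that repays $j$ and has $B(Y')\subseteq B(Y)\setminus\{j\}$.*

*Proof.* Let $v$ be the state of $j$. Let $x$ be the largest number in $[0,1]$ at which some action $a'\prec j$ minimizes $\Delta_a+xF_a\cdot D(X)$ over $a\in A_v$. It exists because the set of such numbers is closed and contains $0$.

Some action $\succeq j$ is also a minimizer at $x$. If $x=1$, the action $a(v)$ used by $Y$ is one. If $x<1$, this follows by continuity from the right. The minimum is therefore at least $\Delta_j$. Using $a'$ at $v$ gives
$$E_v(Y')\ge\Delta_j-\Delta_{a'}\ge\Delta_j-\Delta_{j^-}.$$

At any other state $u$, keep $a(u)$ if it is a minimizer at $x$. Otherwise choose any minimizer $b$. The affine function of $b$ is strictly below that of $a(u)$ at $x$, and is not below it at $1$. Hence it is strictly below it at $0$, which gives $b\prec a(u)$. So no new debt is created. ∎

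For $j\in J_h$, let $\kappa_j$ be the largest $\kappa\in[0,1]$ such that some lift $Y$ of a $\kappa$-efficient offer in $\mathcal C_{h+1}$ has $j\in B(Y)$. If there is no such $\kappa$, put $\kappa_j=0$. Otherwise the maximum exists by compactness. These *critical efficiencies* depend only on the process and the fixed orders.

**Lemma 4.** *Let $\kappa\in(0,1)$ differ from every $\kappa_j$, and let $X\in\mathcal C_{h+1}$ be $\kappa$-efficient. There is a $\kappa$-efficient $X'\in\mathcal C_h$ with*
$$D(X')\ge\mu_h\,\Phi(D(X)),\qquad\text{where }\ \mu_h=\prod_{j\in J_h:\ \kappa_j>\kappa}\Big(1-\frac{\kappa}{\kappa_j}\Big).$$

*Proof.* Let $J'=\{j\in J_h:\kappa_j>\kappa\}$. For $j\in J'$, Lemma 3 shows that some lift of a $\kappa_j$-efficient offer repays $j$, because scaling preserves efficiency. Choose such a lift $Y_j$ with $|B(Y_j)|$ as small as possible.

If $i\in B(Y_j)$, then $\kappa_i\ge\kappa_j$, so $i\in J'$. If moreover $\kappa_i=\kappa_j$, then Lemma 3 applied to $Y_j$ and $i$ gives $|B(Y_i)|<|B(Y_j)|$. List $J'$ as $j_1,\dots,j_q$ by increasing $\kappa_j$, breaking ties by decreasing $|B(Y_j)|$. Then
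$$B(Y_{j_t})\subseteq\{j_{t+1},\dots,j_q\}.\tag{5}$$

Put $u_t=\sum_{s>t}w_{j_s}$. We construct offers $M_0,\dots,M_q\in\mathcal C_h$ with
$$P(M_t)-\kappa D(M_t)\ge-\kappa u_t.\tag{6}$$
Let $M_0$ be any lift of $X$. Every $j\in B(M_0)$ has $\kappa_j\ge\kappa$, and so belongs to $J'$. Thus (4) gives (6) for $t=0$.

For $t\ge1$, write $j=j_t$ and $\pi=\kappa/\kappa_j$, and set $M_t=(1-\pi)M_{t-1}+\pi Y_j$. By induction,
$$P(M_{t-1})-\kappa D(M_{t-1})\ge-\kappa w_j-\kappa u_t.$$
By (4), (5) and the fact that $Y_j$ repays $j$,
$$P(Y_j)-\kappa D(Y_j)\ge(\kappa_j-\kappa)E(Y_j)-\kappa u_t\ge(\kappa_j-\kappa)w_j-\kappa u_t.$$
Since $\pi(\kappa_j-\kappa)=(1-\pi)\kappa$, the terms in $w_j$ cancel in the mixture. This proves (6).

As $u_q=0$, the offer $X'=M_q$ is $\kappa$-efficient. It contains $M_0$ with weight $\mu_h$. All deficits are nonnegative and $D(M_0)=\Phi(D(X))$, so the bound on $D(X')$ follows. ∎

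### B.4 Proof of Theorem 1

Let $J=\bigcup_hJ_h$, so $|J|=n-1$. Fix $\kappa\in(0,1)$ different from all $\kappa_j$ with $j\in J$. The offer $X_{H+1}=(r,r)$ is $\kappa$-efficient, and $\ell(X_{H+1})=0$.

Given a $\kappa$-efficient $X_{h+1}\in\mathcal C_{h+1}$, apply Lemma 2 with $\rho=1/2$. It gives a $(\kappa/2)$-efficient $Z\in\mathcal C_h$ with
$$D(Z)\le\Phi(D(X_{h+1})),\qquad \ell(Z)\le\ell(X_{h+1})+2n_h/\kappa.$$
Lemma 4 gives a $\kappa$-efficient $X_h\in\mathcal C_h$ with $D(X_h)\ge\mu_hD(Z)$. By Lemma 1(b),
$$\ell(X_h)\le\ell(X_{h+1})+\frac2\kappa\Big(n_h+\ln\frac1{\mu_h}\Big).$$
Sum over $h$, apply Lemma 1(c) to $X_1$, and multiply by $\kappa$:
$$\kappa\cdot\mathit{WEL}\le\Big(1+2(n-1)+2\sum_{j\in J:\ \kappa_j>\kappa}\ln\frac1{1-\kappa/\kappa_j}\Big)\cdot\textit{OPT-Float}.$$
This holds for all but finitely many $\kappa\in(0,1)$. For $\kappa_j>0$,
$$\int_0^{\kappa_j}\ln\frac1{1-\kappa/\kappa_j}\,d\kappa=\kappa_j\le1.$$
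Integrating over $\kappa\in(0,1)$ gives $\mathit{WEL}/2\le(4n-3)\cdot\textit{OPT-Float}$. ∎

### B.5 Proof of Theorem 2

Keep $\mathcal C_{H+1}$. For $h\le H$, redefine $\mathcal C_h$ as the set of pairs whose restriction to each cell $O\in\Pi_h$ agrees with some convex combination of lifts from $\mathcal C_{h+1}$. The combination may depend on $O$.

The principal sees $O$ before drawing $z_h$, so monitored floating contracts realize these offers. The sets are compact and convex, and they contain zero and all lifts. Lemma 1 therefore holds unchanged, with $P^*=\max_{X\in\mathcal C_1}P(X)$ in place of $\textit{OPT-Float}$.

Lemma 2 now holds with $n_h^*$ in place of $n_h$. Put $K=n_h^*+1$, and choose points $0=x_0^O<\dots<x_K^O=1$ separately for each cell. On $O$, define $Y_k$ as the corresponding lift of $x_k^OX$, and define $d_k$ as $\varphi(x_k^O)-\varphi(x_{k-1}^O)$. Then $Y_k\in\mathcal C_h$, the relations (3) hold, and $Y_K$ is a lift of $X$. The rest of that proof uses only these facts and convexity.

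Start from the $1$-efficient offer $X_{H+1}=(r,r)$. Given a $\kappa$-efficient $X_{h+1}$, let $X_h=Z^{\delta}$ with $\delta=1/(2H)$. Each stage multiplies the efficiency by $1-\delta$, so throughout we have $\kappa\ge(1-\delta)^H\ge1/2$.

The formula in Lemma 2 gives $D(Z^\delta)\ge H^{-n_h^*}D(Z^{1/2})$. Applying Lemma 1(b) to the $(\kappa/2)$-efficient offer $Z^{1/2}$ yields
$$\ell(X_h)\le\ell(X_{h+1})+\frac{2n_h^*}{\kappa}(1+\ln H)\le\ell(X_{h+1})+4n_h^*(1+\ln H).$$
By Lemma 1(c),
$$\mathit{WEL}\le\big(2+4(n^*-1)(1+\ln H)\big)P^*\le4n^*(1+\ln H)P^*.\qquad∎$$

## C Construction of Instances

Both constructions have two outcomes: failure, with reward $0$, and success, with a reward $r>0$. Let $t_0(z)$ and $t_1(z)$ be the corresponding payments of a blind contract. Subtracting $t_0(z)\ge0$ from both preserves incentives and cannot reduce the profit. To bound the profit from above, we may therefore assume that failure pays $0$ and success pays $(1-b(z))r$, provided we allow $b(z)$ to be any real number.

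### C.1 Tight Instance for Blind Contracts

*Proof of Theorem 3.* We use geometrically spaced rewards, as in [8, 19]. Fix $\lambda>1$ and put
$$Q=(S-3)(H-1),\quad K=Q(N-1),\quad r=N\lambda^K,\quad R_k=r\lambda^{-k},\quad\gamma=\frac{\lambda}{\lambda-1}.$$

**The process.** Each stage $2,\dots,H$ has $S-3$ *decision states*. It also has states *wait*, *won* and *lost*, each with a single zero-cost action. The *won* states lead to success, and the *lost* states lead to failure. Number the decision states $q=1,\dots,Q$ in nondecreasing order of their stages $h(q)$.

The initial state has two actions.

- The *regular* action is free. It leads, through *wait* states as needed, to a uniformly random decision state. The *wait* state at stage $H$ is never reached; let it lead to failure.
- The *special* action costs $c^*=r-(N-1)-1/Q$ and leads to *won* at stage 2.

At decision state $q$, a free null action leads to failure. The other actions are indexed by $k\in I_q=\{(q-1)(N-1)+1,\dots,q(N-1)\}$. Action $k$ leads to success with probability $\lambda^{-k}$ and to failure otherwise, through *won* and *lost* states as needed. It costs $R_k-y_k\ge0$, where $y_k=q(N-1)+1-k\in\{1,\dots,N-1\}$ is its welfare.

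Thus $n=K+2$ and $\mathit{WEL}=N-1+1/Q=(n-1)/Q$.

**Halfway contracts.** Paying $c^*$ at the stage-2 state *won* induces the special action and earns $\mathit{WEL}$. So does paying $c^*$ for success and terminating at every other stage-2 state.

**Blind contracts: the regular action.** Let $\beta_q=\mathbb E[b\mid z_1,\dots,z_{h(q)}]$. At state $q$, action $k$ gives the agent $y_k-\beta_qR_k$ and gives the principal $\beta_qR_k$. If the agent chooses $k$, then
$$\beta_qR_k\le\gamma.\tag{7}$$
This follows by comparing $k$ with $k+1$, or with the null action if $k=\max I_q$.

Let $G_q$ be the principal's profit if state $q$ is reached, given the announcements up to stage $h(q)$. Define
$$\Gamma_q=\mathbb E\Big[\sum_{q'\ge q}G_{q'}\ \Big|\ z_1,\dots,z_{h(q)}\Big],\qquad \bar R_q=\sum_{q'\ge q}R_{\min I_{q'}},$$
with $\bar R_{Q+1}=0$. We show by downward induction that $\Gamma_q\le\min\{\gamma^2,\beta_q\bar R_q\}$.

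Since $(\beta_q)$ is a martingale, the induction hypothesis gives
$$\Gamma_q\le G_q+\min\{\gamma^2,\beta_q\bar R_{q+1}\},$$
and this also holds for $q=Q$. There are three cases.

- If $\beta_q\le0$, the agent chooses $\min I_q$. Then $\Gamma_q\le\beta_q\bar R_q\le0$.
- If $\beta_q>0$ and the agent chooses the null action, then $G_q=0$ and the bound follows.
- If $\beta_q>0$ and the agent chooses $k$, then $\Gamma_q\le\beta_q(R_k+\bar R_{q+1})$. The sum in parentheses is at most $\bar R_q$, and also at most $\gamma R_k$. Now use (7).

The decision state is uniform and independent of the announcements. So, given $z_1$, the regular action yields a profit of $\mathbb E[\Gamma_1\mid z_1]/Q\le\gamma^2/Q$.

**Blind contracts: the special action.** Put $\beta_0=\mathbb E[b\mid z_1]$. The special action yields profit $\beta_0r$, so assume $\beta_0>0$. It gives the agent $\mathit{WEL}-\beta_0r$. Taking the regular action and then always choosing $\min I_q$ gives the agent at least $N-1-\beta_0r/\lambda$. Hence the special action is chosen only if $\beta_0r\le\gamma/Q$.

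It follows that $\textit{OPT-Blind}\le\gamma^2/Q=\gamma^2\,\mathit{WEL}/(n-1)$. Taking $\lambda$ large completes the proof. ∎

### C.2 Instance Where Many Announcements Are Necessary

*Proof of Theorem 4.* Let $r=1$.

**Step 1: From programs to processes.** Consider a program with one input and $H$ further layers of registers, the last of which holds a single register. Each register is the minimum of one or two affine forms in the previous layer. All coefficients and constants are nonnegative, and each register has a form with constant zero.

We turn the program into a process, reading it backwards in time. The input is the success outcome, and the registers of layer $i$ are states of stage $H+1-i$. Each stage after the first also has a dead state, whose single free action leads to failure.

Choose $\sigma>0$ so that $\sigma$ times the sum of the coefficients of any form is at most $1$. A form $\delta+p\cdot x$ in layer $i$ becomes an action with transition probabilities $\sigma p$. The remaining probability goes to the next dead state, or to failure if $i=1$. Put $\Delta_a=\sigma^i\delta$. Let $W_v$ be $\sigma^i$ times the value of register $v$ on input $1$, with $W=0$ at dead states. Set
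$$c_a=\Delta_a+F_a\cdot W-W_v.$$

These costs are nonnegative, and each state has an action of cost zero. Since $\min_a\Delta_a=0$ at each state, the numbers $W_v$ and $\Delta_a$ are indeed the maximal welfares and the losses.

From now on, we measure deficits and profits in layer $i$ in units of $\sigma^i$. The recursion (1) for deficits is then exactly the program, and announcements average the pairs $(D,P)$ between layers. At the input, $D=P=b$. By (1), $P\le D$ holds at every register.

**Step 2: A square-root block.** Let $\Lambda=9m$ and $L=2^T\Lambda$, where $T$ is an integer with $1\le T\le3m$. Put $\tau_j=L/2^j$ and $s_j=\sqrt{2e^{\tau_{j+1}}}$. On input $x$, the block computes
$$f_0=\min\{x,1\},\qquad g_0=\min\{e^Lx,e^{-L}\},$$
$$f_{j+1}=\frac{f_j+g_j}{s_j},\qquad g_{j+1}=s_j\min\{f_j,g_j\}\qquad(0\le j<T),$$
$$\psi(x)=\frac{e^{L/2}}6\ \min_{i\in\mathbb Z,\ |i|\le\Lambda}\big(e^{i/2}f_T+e^{-i/2}g_T\big).$$
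The middle recursion imitates the arithmetic-harmonic mean iteration. The idea of gaining exponentially many pieces by repeated folding is familiar from [2, 6].

We compute the last minimum one term at a time. The block then has at most three registers per layer and at most $T+2\Lambda+2\le23m$ layers. Every register is a nondecreasing function of $x$ and is constant for $x\ge1$. We claim that
$$\sqrt x/3\le\psi(x)\le\sqrt x\qquad\text{for }e^{-2L}\le x\le1.\tag{8}$$

For such $x$ we have $f_0g_0=xe^{-L}$. Put $\xi_j=\max\{f_j/g_j,\ g_j/f_j\}$ and $u_j=(1+\xi_j)/2$. Then
$$f_{j+1}/g_{j+1}=u_je^{-\tau_{j+1}},\qquad f_{j+1}g_{j+1}=f_jg_j(1+1/\xi_j).$$
Since $\xi_0\le e^L$ and $1\le u_j\le\xi_j$, induction gives $\xi_j\le e^{\tau_j}$. The numbers $\zeta_j=e^{\tau_j}/\xi_j$ satisfy
$$\zeta_{j+1}=\min\{u_j,\ e^{\tau_j}/u_j\}\le\min\{\xi_j,\ 2\zeta_j\}.$$
For $i<j\le T$ this gives $\zeta_j\le2^T\xi_i$. As $\Lambda\ge3T$, we obtain $\xi_i\xi_j\ge e^\Lambda2^{-T}\ge T^2$. So at most one $\xi_j$ is smaller than $T$, and
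$$1\le\frac{f_Tg_T}{f_0g_0}\le2(1+1/T)^T\le2e.$$

Finally, $|\ln(g_T/f_T)|\le\Lambda$, so some admissible integer $i$ is within $1/2$ of $\ln(g_T/f_T)$. The minimum defining $\psi$ therefore lies between $2\sqrt{f_Tg_T}$ and $2\cosh(1/4)\sqrt{f_Tg_T}$. Since $\cosh(1/4)\sqrt{2e}<3$, this proves (8).

We also need to bound how much the block amplifies errors. Define the *gain* of a register as its value on input $1$ after deleting all constants in the block and replacing each minimum by a maximum. The first layer has gains at most $e^L$. Fold $j$ multiplies the largest gain by at most $s_j\le e^{\tau_{j+1}}$. The last part multiplies it by at most $e^{L/2}e^{\Lambda/2}/3\le e^L$. The output thus has gain at most $e^{3L}$.

**Step 3: Chaining the blocks.** Compose $m$ blocks, where block $i$ has parameter $L_i=8^{m-i+1}\Lambda$ and block $1$ reads the input. This gives $H\le23m^2$ and at most four states per stage. By (8), each block maps $[1/9,1]$ into itself. Hence $\mathit{WEL}\ge1/9$ in our units.

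Fix a blind contract using $k$ dates. Call a block *quiet* if none of its stages is one of these dates. At least $m-k$ blocks are quiet. Put $\theta=35/36$, $\epsilon_0=0$ and $\epsilon_i=6e^{-L_i}$, and note that $e^{3L_i}\epsilon_{i-1}\le\epsilon_i$.

Let $j(i)$ be the number of quiet blocks among blocks $1,\dots,i$. We show by induction that, after every announcement history, the output of block $i$ satisfies
$$P\le\theta^{j(i)}D+\epsilon_i.\tag{9}$$
For $i=0$, meaning the input, this holds because $P=D$. For the inductive step, write $j=j(i-1)$ and $L=L_i$.

*Suppose block $i$ is not quiet.* Each of its registers satisfies $P\le\theta^jD+G\epsilon_{i-1}$, where $G$ is the register's gain. Indeed, these inequalities pass through (1) because losses are nonnegative, and they are preserved by averaging. At the output they give (9).

*Suppose block $i$ is quiet.* Let $(D,P)$ be its input pair, averaged over later announcements, and let $(\hat D,\hat P)$ be its output pair. The actions chosen inside the block define an affine function $y\mapsto C+Ay$, with $C\ge0$ and $0\le A\le e^{3L}$. This function is at least $\psi$ everywhere, and
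$$\hat D=\psi(D)=C+AD,\qquad\hat P=AP.$$

If $D<36e^{-2L}$, then monotonicity and (8) give $\hat D\le6e^{-L}=\epsilon_i$. Therefore $\hat P\le\hat D\le\theta^{j+1}\hat D+\epsilon_i$.

Otherwise we claim that $AD\le\theta\hat D$. If $D>1$, then $A=0$ because $\psi$ is constant on $[1,\infty)$, and $\hat D>0$. If $36e^{-2L}\le D\le1$, then (8) gives
$$C+\frac{AD}{36}\ge\psi(D/36)\ge\frac{\sqrt D}{18}\ge\frac{\hat D}{18}.$$
Since $AD\le\hat D$, we get $C\ge\hat D/36$, which proves the claim. Hence
$$\hat P=AP\le\theta^jAD+A\epsilon_{i-1}\le\theta^{j+1}\hat D+\epsilon_i.$$
This completes the proof of (9).

**Step 4: The profit.** In the last block, the deficits at $f_0$ and $g_0$ never exceed their values on input $1$. The recursion (1) is monotone, and averaging preserves upper bounds. So the deficit at the initial state is at most $\psi(1)\le1$. By (9), the profit is at most
$$\theta^{m-k}+6e^{-72m}\le2\theta^{m-k}\le18\,\theta^{m-k}\cdot\mathit{WEL}.$$

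Finally, $n\le3H+1=O(m^2)$, so Theorem 1 gives $\textit{OPT-Float}\ge\mathit{WEL}/O(m^2)$. Comparing with the case $k=0$ gives $\textit{OPT-Float}\ge2^{\Omega(\sqrt H)}\cdot\textit{OPT-Standard}$. ∎
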